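# The minimax cost of outliers after orthogonal projection in Gaussian partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of a fixed number of bounded regression coefficients when the mean also contains an unknown vector from a star-shaped set $\Theta\subset\mathbb R^n$. The covariates of interest and the errors are independent standard Gaussian, and the nuisance vector does not depend on them. Let $\nu$ be $n$ minus the minimax risk of denoising a vector of $\Theta$. If $\nu/\log n\to\infty$, we prove that the minimax mean squared error of each coefficient is $(1+o(1))/\nu$. We then evaluate $\nu$ for $L$ arbitrary nuisance regressors and $k$ additive outliers of arbitrary size. Put $d=n-L-k$. When $L$ and $k$ are proportional to $n$ and $d\ge n^{2/3}$, the smallest $\nu$ over all nuisance designs is of order $d\binom nk^{-2/d}$. Root-$n$ estimation is therefore possible for every design when $d$ is proportional to $n$, but the worst-case constant grows exponentially in $n/d$. If $k/n\to\varepsilon\in(0,1)$, the threshold for consistency over all designs is $d\sim2H(\varepsilon)n/\log n$, where $H$ is the binary entropy. We also give conditions for consistent variable selection, including a sufficient condition for spatial autoregressions with an unknown lag parameter under polynomial norm bounds.

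**Keywords** Orthogonal projection · Outliers · Minimax risk · Degrees of freedom · Partially linear models · Variable selection

## 1 Introduction

Partially linear models, and their spatial autoregressive versions (Su and Jin 2010), are often fitted by expanding the nonparametric component in $L$ basis functions and projecting these out. For least squares the cost is well understood: the sample size $n$ is replaced by $n-L$. Cattaneo et al. (2018) showed that, under homoskedasticity, this remains true when $L$ is proportional to $n$.

Wang et al. (2023) combined this projection with the exponential squared loss, seeking estimation and variable selection that are both robust and efficient. Their analysis handles the $n-L$ rotated observations like an independent sample. A rotation, however, can spread a single outlier over all of them. This raises a question that comes before the choice of a loss. After $L$ regressors have been projected out and $k$ errors have been corrupted, how many observations are effectively left?

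For a fixed number of regressors, this is the minimax problem of Huber (1964). Its version with additive outliers was posed by Mallows (1978) and studied by Bickel and Collins (1983). For proportionally many Gaussian regressors, Bean et al. (2013) found the best convex loss for a known log-concave error law, and Bellec and Koriyama (2023) tuned robust losses from the data. The closest result is that of Donoho and Montanari (2015). For Gaussian designs with $L/n\to\tau$, they showed that the minimax variance within the family of Huber estimators is $1/\{i(\varepsilon)-\tau\}$, where $i(\varepsilon)$ is Huber's least Fisher information. It is infinite once $\tau\ge i(\varepsilon)$. Their result does not determine what other estimators can achieve, or what happens for other designs.

Outliers that do not depend on the covariates have also been studied by Fan et al. (2018), Suggala et al. (2019) and d'Orsi et al. (2021). These papers estimate the whole coefficient vector and need a random or well-spread design. In compressed sensing, minimax denoising risks describe the phase transitions of particular algorithms (Donoho et al. 2013; Oymak and Hassibi 2016).

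We answer the question for all estimators and all nuisance designs, assuming Gaussian covariates of interest and Gaussian errors of known variance. The effective sample size is $n$ minus the minimax risk of estimating the nuisance vector. This identity holds, with the exact constant, for every star-shaped nuisance set whose effective sample size grows faster than $\log n$. It needs neither convexity nor a product structure. The lower bound follows quickly from the identity of Brown (1971). The main work is to show that it is attained.

For a fixed fraction of outliers, we deduce that projecting out any $L=o(n)$ regressors costs nothing to first order. When $L$ is proportional to $n$, the two difficulties interact. If the positions of the outliers were known, at least $d=n-L-k$ degrees of freedom would remain. For the worst design and $d\ge n^{2/3}$, not knowing them divides $d$ by $\binom nk^{2/d}$, up to constants.

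Section 2 sets up the problem and Sect. 3 states the results. Section 4 describes the estimator behind the upper bound, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Methodology

Consider the model

$$Y=\rho WY+X\beta+\theta+Z,\qquad\theta\in\Theta\subset\mathbb R^n, \tag{1}$$

where $W$ is a known spatial weight matrix, $I-\rho W$ is nonsingular, $X$ is $n\times p$, and $Z$ is the error vector. Except in Theorem 4(b), $\rho$ is known. We then replace $Y$ by $(I-\rho W)Y$ and take $\rho=0$.

Our main example is

$$\Theta(S,k)=\{S\eta+o:\ \eta\in\mathbb R^L,\ o\text{ has at most }k\text{ nonzero entries}\}. \tag{2}$$

Here $S$ is any fixed $n\times L$ matrix of rank $L$, such as a B-spline design, and $o$ contains the outliers.

Define the *residual degrees of freedom* of $\Theta$ by

$$\nu(\Theta)=n-\inf_{\hat\theta}\sup_{\theta\in\Theta}E\|\hat\theta(\theta+Z)-\theta\|^2,\qquad Z\sim N(0,I_n). \tag{3}$$

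For a subspace of dimension $L$, this equals $n-L$. We write $\nu(S,k)$ for $\nu\{\Theta(S,k)\}$. For a fixed $M>0$, the minimax risk for the coefficients is

$$\mathcal R(\Theta)=\inf_{\hat\beta}\ \sup_{\beta\in[-M,M]^p,\ \theta\in\Theta}\ \max_{j\le p}E(\hat\beta_j-\beta_j)^2 .$$

Let the columns of $Q_2$ be an orthonormal basis of the orthogonal complement of the column space of $S$. The projection used by Wang et al. (2023) gives

$$Q_2^TY=Q_2^TX\beta+Q_2^To+Q_2^TZ. \tag{4}$$

This is model (1) in dimension $n-L$, with nuisance set $Q_2^T\Theta(S,k)$. In rotated coordinates, $\Theta(S,k)$ is the product of that set with $\mathbb R^L$. Minimax denoising risks add over products, so both sets have the same $\nu$. The asymptotic risks below are thus attained by estimators that use only (4). Such estimators are unchanged if $X$ is replaced by $X+S\Gamma$, so the covariates may have arbitrary means in the nuisance space.

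## 3 Large sample and selection properties

The set $\Theta$ may depend on $n$. We use the following conditions.

**Assumption 1.** The number $p$ is fixed, and the entries of $X$ are independent $N(0,1)$ variables.

**Assumption 2.** The vector $Z\sim N(0,I_n)$ is independent of $X$, and $\theta$ is nonrandom.

**Assumption 3.** The set $\Theta$ is known, nonempty and star-shaped: $a\Theta\subset\Theta$ for $0\le a\le1$.

A known covariance of the covariates and a known error variance reduce to this setting by a change of units. Random outliers independent of $(X,Z)$ are covered by conditioning. Outliers chosen after seeing $X$ are not covered. Assumption 3 holds for (2), for all cones containing the origin, and for all convex sets containing the origin.

**Theorem 1** *Suppose that Assumptions 1–3 hold, and let $\nu=\nu(\Theta)$. For every $n$, we have $\mathcal R(\Theta)\ge(\nu+\pi^2/M^2)^{-1}$. If $\nu/\log n\to\infty$, then*

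$$\mathcal R(\Theta)=\frac{1+o(1)}{\nu}.$$

Approximation error can be included by adding a Euclidean ball of radius $r$ to $\Theta$. By Lemma 1(b), this changes $\nu$ by a factor $1+o(1)$ if $r^2=o(\nu)$.

The next result covers the usual spline regime. Write $J(f)=\int\|\nabla f\|^2/f$ for Fisher information and $\phi_t$ for the $N(0,tI)$ density. Mallows' constant is

$$I_\varepsilon=\inf\{J(G*\phi_1):\ G\text{ a probability measure on }\mathbb R,\ G(\{0\})\ge1-\varepsilon\}.$$

**Theorem 2** *If $L=o(n)$ and $k/n\to\varepsilon\in(0,1)$, then $\nu(S,k)/n\to I_\varepsilon>0$ for every sequence of designs $S$. Hence, under Assumptions 1 and 2, $n\mathcal R\{\Theta(S,k)\}\to1/I_\varepsilon$.*

**Theorem 3** *Let $d=n-L-k\ge1$ and $N=\binom nk$.*

(a) *For every design $S$,*

$$d\ \ge\ \nu(S,k)\ \ge\ \sup_{t>1}\frac{d\log t-2\log N}{t-1}\ \ge\ e^{-1}dN^{-2/d}.$$

(b) *For each $\alpha>0$ there is a constant $C_\alpha$ with the following property. If $\min(k,L)\ge\alpha n$ and $d\ge n^{2/3}$, then some design $S$ satisfies*

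$$\nu(S,k)\le C_\alpha\,dN^{-2/d}.$$

Let $\mathcal R_n^*=\sup_S\mathcal R\{\Theta(S,k)\}$ and $H(\varepsilon)=-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)$.

**Corollary 1** *Suppose that Assumptions 1 and 2 hold and that $k/n\to\varepsilon\in(0,1)$.*

(a) *If $L/n\to\tau>0$ and $\delta=1-\tau-\varepsilon>0$, then*

$$\frac{c}{\delta}\,e^{2H(\varepsilon)/\delta}\le\liminf n\mathcal R_n^*\le\limsup n\mathcal R_n^*\le\frac{e}{\delta}\,e^{2H(\varepsilon)/\delta},$$

*where $c>0$ depends only on a lower bound for $\min(\tau,\varepsilon)$.*

(b) *Suppose that $d\sim\gamma n/\log n$. If $\gamma>2H(\varepsilon)$, then $\mathcal R_n^*=n^{-1+2H(\varepsilon)/\gamma+o(1)}$. If $0<\gamma<2H(\varepsilon)$, there are designs for which no estimator of $\beta$ is uniformly consistent.*

In part (b), a statistician who knew the positions of the outliers would have risk $O(\log n/n)$ for every $\gamma>0$.

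For variable selection, let $0<b_n\le M$, and restrict $\beta\in[-M,M]^p$ to vectors whose nonzero entries have absolute value at least $b_n$. A selection rule is *uniformly consistent* if it finds the support of $\beta$ with probability tending to one, uniformly over all unknown parameters.

**Theorem 4** *Suppose that Assumptions 1–3 hold, and let $\nu=\nu(\Theta)$.*

(a) *If $\rho$ is known and $\nu/\log n\to\infty$, a uniformly consistent rule exists if and only if $\nu b_n^2\to\infty$.*

(b) *Let $\rho$ be unknown in a given subset of $[-1,1]$. Suppose that $\|W\|$, $\|(I-\rho W)^{-1}\|$ and $\|\theta\|$ are bounded by a fixed power of $n$ over the parameter space. If $\nu b_n^2/\log n\to\infty$, a uniformly consistent rule exists.*

Part (b) needs no identification condition on $\rho$. Intersecting (2) with a ball about the origin can only increase $\nu$, so the lower bounds of Theorem 3(a) apply to it.

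## 4 Algorithm and choice of tuning parameters

By the minimax theorem, it suffices to give a good estimator for each finitely supported prior on $(\beta,\theta)$, with a risk bound that does not depend on the prior. Let $\mu$ be the marginal law of $\theta$, and put $f_t=\mu*\phi_t$ and $P_tg=g*\phi_t$.

### 4.1 The choice of tuning parameters

Fix an accuracy $\omega\in(0,1)$. Choose $s\in(0,6^{-3}/2)$ so small that

$$\frac{1-6(2s)^{1/3}}{1+3s}\ge1-\frac\omega2 . \tag{5}$$

Set

$$\lambda=(1-\omega)\nu/8,\qquad\kappa=(1-\omega)\sqrt\nu,\qquad r_n=(\log n/\nu)^{1/3},\qquad w_n=\sqrt{r_n}.$$

Let $t_i=(1+1/n)^i$ for $i=0,1,\dots$, stopping at the first value that is at least $1+2s$.

### 4.2 The estimator

**Step 1.** Let $\tilde\beta$ maximize $f_1(Y-Xb)$ over a grid of mesh $n^{-3}$ in $[-M,M]^p$.

**Step 2.** Put $u=(\sum_if_{t_i})^{1/2}$, and define

$$\psi_1=\int_0^se^{\lambda t}P_tu\,dt,\qquad\psi_2=e^{\lambda s}\int_s^\infty e^{s-t}P_tu\,dt,\qquad D=\{u\ge(\lambda+1)\psi_2\}.$$

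**Step 3.** Choose a vector field $F$ on $\mathbb R^n$ such that, in the sense of distributions,

$$\|F\|\le1,\qquad|\operatorname{div}F-\kappa1_D|\le3. \tag{6}$$

Lemma 3 shows that one exists. Put $G=P_sF$.

**Step 4.** Compute the averaged one-step estimator

$$\hat\beta=\frac1{(2w_n)^p}\int_{\|b-\tilde\beta\|_\infty\le w_n}\Big\{b+\frac1\kappa X^TG(Y-Xb)\Big\}\,db, \tag{7}$$

and truncate its coordinates to $[-M,M]$.

The field $G$ acts on the whole residual vector. Its norm controls the variance of the estimating function, and its divergence controls the slope.

## 5 Conclusion

Under Assumptions 1–3 and $\nu/\log n\to\infty$, the degrees of freedom lost to a nuisance set equal its minimax denoising risk, in the sense of Theorem 1. For nuisance regressors combined with outliers, this gives the exact risk when $L=o(n)$, the order of the worst-case risk when $L$ is proportional to $n$, and the threshold for consistency.

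The upper bounds are existence results, and we claim no efficient algorithm. We have not treated an unknown error variance, non-Gaussian covariates, or the exact estimation risk when $\rho$ is unknown. Theorem 3(b) concerns the worst design and does not evaluate $\nu$ for a typical random one.

## Appendix

All priors are finitely supported. We write $h$ for differential entropy, $\mathrm{KL}$ for relative entropy, and $\mathcal W$ for the quadratic Wasserstein distance. Recall that $\mathcal W^2$ is jointly convex and does not increase under convolution with a common measure. For a prior $\mu$ and $f_t=\mu*\phi_t$, we use the following known facts.

* **(F1)** In a dominated model with a compact action space and a nonnegative lower semicontinuous loss, the minimax risk is the supremum of the Bayes risks of finitely supported priors (Le Cam 1986, Chap. 2). This covers (3), after adding a point at infinity with infinite loss. The Bayes risk in (3) is $n-J(f_1)$ (Brown 1971). Hence $\nu(\Theta)=\inf_\mu J(f_1)$, over priors on $\Theta$.
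* **(F2)** The function $J(f_t)$ is nonincreasing, and $dh(f_t)/dt=J(f_t)/2$ (de Bruijn's identity).
* **(F3)** For every probability measure $q$, we have $\mathcal W^2\{q,N(x,tI)\}\le2t\,\mathrm{KL}\{q\|N(x,tI)\}$ (Talagrand 1996).
* **(F4)** The curve $f_t$ has $\mathcal W$-speed at most $\sqrt{J(f_t)}/2$. If $g$ has finite entropy and second moment, then $d\mathcal W^2(f_t,g)/dt\le h(f_t)-h(g)$ for almost every $t$ (Ambrosio et al. 2008, Chap. 11).
* **(F5)** If $g:\mathbb R^n\to\mathbb R^n$ is bounded with bounded derivative, then $E\{Z^Tg(Z)-\operatorname{div}g(Z)\}^2=E\|g(Z)\|^2+E\operatorname{tr}[\{\nabla g(Z)\}^2]$ (Stein 1981; Bellec and Zhang 2021).

By rescaling and Assumption 3, every prior on $\Theta$ satisfies

$$J(f_t)\ge\nu/t,\qquad t\ge1. \tag{8}$$

Next, let $U$ be a function of $\theta$ with at most $K$ values, and let $f_t^U$ be the conditional density of $\theta+\sqrt tZ$ given $U$. Since $0\le h(f_t)-Eh(f_t^U)\le\log K$, (F2) gives

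$$(t-1)J(f_1)\ge\int_1^tEJ(f_r^U)\,dr-2\log K. \tag{9}$$

**Lemma 1** *Let Assumption 3 hold and let $a>0$.*

(a) *For every prior on $\Theta$, we have $\mathcal W^2(f_1,f_{1+a})\ge a^2\nu/\{4(1+a)\}$.*

(b) *For every prior on $\mathbb R^n$,*

$$\sqrt{J(f_1)}\ge\sqrt{\nu/(1+a)}-(4/a)\{E\operatorname{dist}^2(\theta,\Theta)\}^{1/2}.$$

*Proof* Integrating (F4) with $g=f_{1+a}$ and using (F2) gives

$$\mathcal W^2(f_1,f_{1+a})\ge\int_1^{1+a}\{h(f_{1+a})-h(f_t)\}\,dt\ge\frac{a^2}4J(f_{1+a}).$$

Part (a) follows from (8). For (b), move each support point to an almost nearest point of $\Theta$, and let $g_t$ be the resulting densities. Then

$$(a/2)\sqrt{J(f_1)}\ge\mathcal W(f_1,f_{1+a})\ge\mathcal W(g_1,g_{1+a})-2\mathcal W(f_1,g_1).$$

Apply (a) to $g_t$, and bound the last distance by the cost of the move. □

Define $\mathcal A_t(r)=\int\sqrt{f_t}\,P_r\sqrt{f_t}$. By Plancherel's theorem, $\mathcal A_t$ is nonincreasing and $\mathcal A_t(2r)=\|P_r\sqrt{f_t}\|_2^2$. Jensen's inequality in the Fourier domain gives

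$$\mathcal A_1(r)\ge\exp\{-rJ(f_1)/8\}. \tag{10}$$

The next lemma reverses (10), with $\nu$ in place of $J(f_1)$ and with no dependence on the dimension. The use of a transportation inequality to obtain an exponential bound goes back to Marton (1986).

**Lemma 2** *Under Assumption 3, for every prior on $\Theta$, every $t\ge1$ and $0<r\le6^{-3}$,*

$$\mathcal A_t(r)\le\exp\{-(1-6r^{1/3})\nu r/(8t)\}.$$

*Proof* By rescaling we may take $t=1$. Let $(y,y')$ have the symmetric density

$$\sqrt{f_1(y)}\,\phi_r(y-y')\sqrt{f_1(y')}\,/\mathcal A_1(r),$$

with common marginal $q$. Taking the expected logarithm of this density shows that

$$-\log\mathcal A_1(r)=K_1+K_2,\qquad K_1=E\,\mathrm{KL}\{\mathcal L(y'\mid y)\|N(y,rI)\},\quad K_2=\mathrm{KL}(q\|f_1).$$

By (F3) and convexity, $\mathcal W^2(q,P_rq)\le2rK_1$. Hence $\mathcal W(q,P_{jr}q)\le j\sqrt{2rK_1}$ for every integer $j\ge1$.

Now draw $y\sim q$, and draw $\theta$ from the posterior of $\mu$ given $\theta+Z=y$. The law of this pair has relative entropy $K_2$ with respect to the original law of $(\theta,\theta+Z)$. By the chain rule, $E\,\mathrm{KL}\{\mathcal L(y\mid\theta)\|N(\theta,I)\}\le K_2$. The new marginal $\mu'$ of $\theta$ is a prior on $\Theta$, and (F3) gives $\mathcal W^2(q,\mu'*\phi_1)\le2K_2$.

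Apply Lemma 1(a) to $\mu'$ with $a=jr$. The triangle and Cauchy–Schwarz inequalities yield

$$\frac{j^2r^2\nu}{4(1+jr)}\le\big(j\sqrt{2rK_1}+2\sqrt{2K_2}\big)^2\le(2j^2r+8)(K_1+K_2).$$

With $j=\lceil r^{-2/3}\rceil$, we obtain

$$K_1+K_2\ge\frac{\nu r/8}{(1+2r^{1/3})(1+4r^{1/3})}\ge(1-6r^{1/3})\frac{\nu r}8.\qquad\square$$

**Lemma 3** *Let Assumption 3 hold and let $\nu/\log n\to\infty$. For all large $n$, uniformly over priors on $\Theta$, a field satisfying (6) exists, and $\int_{D^c}f_t\le n^{-2}$ for $1\le t\le1+2s$.*

*Proof* For large $n$ there are at most $n$ levels $t_i$, all at most $1+3s$. Since $u\le\sum_i\sqrt{f_{t_i}}$, Lemma 2 and (5) give

$$\|\psi_2\|_2\le e^{\lambda s}\|P_su\|_2\le n\exp(-\omega\nu s/16).$$

Each $t\in[1,1+2s]$ satisfies $t\le t_i\le(1+1/n)t$ for some $i$, and then $f_t\le\sqrt e\,f_{t_i}\le2u^2$. Therefore

$$\int_{D^c}f_t\le2(\lambda+1)^2\|\psi_2\|_2^2\le n^{-2}$$

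for large $n$.

Put $\psi=\psi_1+\psi_2$. The function $u$ is a positive Schwartz function, so $\psi$ is smooth and positive. Integration by parts in $t$ gives $\Delta\psi/2=-u-\lambda\psi_1+\psi_2$. Thus $v=-\Delta\psi/\psi$ satisfies $v\ge-2$ everywhere and $v\ge2\lambda$ on $D$.

Sums and integrals of log-convex functions are log-convex. It follows that $u^2e^{\|y\|^2/2}$ is log-convex. As $\psi$ is a positive mixture of translates of $u$, the function $\psi e^{\|y\|^2/4}$ is log-convex too. Hence $g=-\log\psi$ satisfies

$$\nabla^2g\preceq I/2,\qquad\Delta g=v+\|\nabla g\|^2.$$

Let $x=(1+\|\nabla g\|^2)^{1/2}$ and $F_0=\nabla g/x$. Then $\|F_0\|\le1$, and

$$\operatorname{div}F_0=\frac{\Delta g}{x}-\frac{\nabla g^T(\nabla^2g)\nabla g}{x^3}\ge x+\frac{v-3/2}{x}.$$

This is at least $-3$ everywhere. On $D$ it is at least $2\sqrt{2\lambda-3/2}\ge\kappa$ for large $n$. For $\varphi\in C_c^\infty(\mathbb R^n)$, we conclude that

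$$\Big|\kappa\int_D\varphi\Big|\le\int|\varphi|(\operatorname{div}F_0+3)\le\int\|\nabla\varphi\|+3\int|\varphi|.$$

We finish with the duality between flows and cuts, as in Strang (1983). By the Hahn–Banach theorem, the functional $(\nabla\varphi,\varphi)\mapsto\kappa\int_D\varphi$ extends to $L^1(\mathbb R^n;\mathbb R^n)\oplus L^1(\mathbb R^n)$ with the same bound. So there are $F$ and $\zeta$ with $\|F\|\le1$, $|\zeta|\le3$ and

$$\kappa\int_D\varphi=-\int F^T\nabla\varphi+\int\zeta\varphi .$$

This is (6). □

**Proof of Theorem 1** For the lower bound, set all coefficients except $\beta_1$ to zero, and draw $\theta$ from a prior on $\Theta$. Write $X_j$ for the $j$th column of $X$. The Fisher information about $\beta_1$ is

$$E\{X_1^T\nabla\log f_1(\theta+Z)\}^2=J(f_1).$$

The van Trees inequality (Gill and Levit 1995), with the squared-cosine density on $[-M,M]$, bounds the risk below by $\{J(f_1)+\pi^2/M^2\}^{-1}$. Now use (F1).

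For the upper bound, fix a joint prior on $(\beta,\theta)$ with $\theta$-marginal $\mu$, and use the estimator of Sect. 4. All bounds below are uniform in the prior. Put $y=\theta+Z$.

*The pilot.* Rounding $\beta$ to the grid changes the law of the data by $O(n^{-5/2})$ in total variation. For grid points $b$ and $b'$, Markov's inequality gives

$$\sum_\theta\mu(\theta)\Pr\nolimits_{b,\theta}\{f_1(Y-Xb')\ge f_1(Y-Xb)\}\le E\sqrt{\frac{f_1\{y+X(b-b')\}}{f_1(y)}}=\mathcal A_1(\|b-b'\|^2).$$

The rounded prior gives mass at most $\mu(\theta)$ to each pair $(b,\theta)$. Summing over pairs of grid points at distance at least $r_n/2$, we get

$$\Pr(\|\tilde\beta-\beta\|_\infty>r_n)\le O(n^{-5/2})+O(n^{6p})\mathcal A_1(r_n^2/4)=o(1/n). \tag{11}$$

The last step uses Lemma 2 and $\nu r_n^2/\log n\to\infty$.

*The estimating function.* We have $\|G\|\le1$ and $\partial_lG_i(z)=E\{Z_lF_i(z+\sqrt sZ)\}/\sqrt s$. Bessel's inequality therefore gives $\|\nabla G\|_F^2\le1/s$. For fixed $c\in\mathbb R^p$, apply (F5) to $X_j$, conditionally on everything else:

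$$E\{X_j^TG(y+Xc)-c_j\operatorname{div}G(y+Xc)\}^2\le1+c_j^2/s.$$

By (6), $|\operatorname{div}G-\kappa|\le3+\kappa P_s1_{D^c}$. If $\|c\|^2\le s$, Lemma 3 gives

$$E\{\operatorname{div}G(y+Xc)-\kappa\}^2\le18+2\kappa^2\int_{D^c}f_{1+s+\|c\|^2}\le25.$$

Hence $R_j(c)=X_j^TG(y+Xc)-\kappa c_j$ satisfies

$$\{ER_j(c)^2\}^{1/2}\le(1+\|c\|^2/s)^{1/2}+5\|c\|. \tag{12}$$

*The risk.* The $j$th coordinate of the integrand in (7) equals $\beta_j+R_j(\beta-b)/\kappa$. On the event $\|\tilde\beta-\beta\|_\infty\le r_n$, Jensen's inequality gives

$$(\hat\beta_j-\beta_j)^2\le\frac1{\kappa^2(2w_n)^p}\int_{\|c\|_\infty\le w_n+r_n}R_j(c)^2\,dc .$$

The domain of integration is now nonrandom. Since $w_n\to0$, $r_n/w_n\to0$ and $\nu\le n$, (11) and (12) imply

$$E(\hat\beta_j-\beta_j)^2\le\frac{1+o(1)}{(1-\omega)^2\nu}.$$

Apply (F1) to each coordinate, and then let $\omega\downarrow0$. □

**Proof of Theorem 2** First take $L=0$, and write $\nu_0(n,k)$ for the corresponding value of $\nu$. For any prior on $k$-sparse vectors, the average of the coordinate marginals gives mass at least $1-k/n$ to zero. Superadditivity and convexity of Fisher information give $\nu_0(n,k)\ge nI_{k/n}$. The function $I_\varepsilon$ is convex, hence continuous on $(0,1)$.

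Conversely, let $G$ be finitely supported with $G(\{0\})>1-\varepsilon$. Under $G^{\otimes n}$, the mean squared distance to the $k$-sparse vectors is $o(n)$. Lemma 1(b) gives $\limsup\nu_0(n,k)/n\le J(G*\phi_1)$. The map $G\mapsto J(G*\phi_1)$ is weakly continuous, because the densities and their derivatives converge pointwise and the scores have fourth moments at most 3. Thus

$$\nu_0(n,k)/n\to I_\varepsilon . \tag{13}$$

The limit is positive by Theorem 3(a), whose proof is independent of this one.

For general $S$, we have $\nu(S,k)\le\nu_0(n,k)$, so only a lower bound is needed. We use the following result of Avron and Boutsidis (2013). If an $n'\times r$ matrix $V$ has orthonormal columns and $r\le m\le n'$, some set $U$ of $m$ rows has rank $r$ and satisfies

$$\operatorname{tr}(V_U^TV_U)^{-1}\le r(n'-r+1)/(m-r+1).$$

Take $m=L+\lceil\sqrt{nL}\rceil=o(n)$. Given a prior on $\Theta(S,k)$, write each support point as $S\eta+o$, with $o$ supported in a set $T$ of size $k$. Apply the result to an orthonormal basis of the column space of $S_{T^c}$. This gives a set $U\subset T^c$ of size $m$. Let $\hat\eta$ be the minimum-norm least squares fit to $y_U$, where $y=\theta+Z$. Then

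$$E\|\{S(\hat\eta-\eta)\}_{T^c}\|^2\le\sqrt{nL}.$$

Condition on $U$. The part of $J(f_1^U)$ coming from coordinates outside $U$ is the expected Fisher information of the law of $y_{U^c}$ given $y_U$. Given $y_U$, subtracting $S\hat\eta$ is a translation. The vector $(\theta-S\hat\eta)_{U^c}$ has mean squared distance at most $\sqrt{nL}$ from the $k$-sparse vectors. Lemma 1(b) and Jensen's inequality give

$$\sqrt{J(f_1^U)}\ge\sqrt{\nu_0(n-m,k)/(1+a)}-(4/a)(nL)^{1/4}.$$

The same bound holds after rescaling the prior, with the same $T$ and $U$. By (13), $J(f_{1+a}^U)\ge nI_\varepsilon/(1+a)^2-o(n)$, uniformly in the prior. Finally, (9) with $K=\binom nm=e^{o(n)}$ gives the same lower bound for $J(f_1)$. Let $a\downarrow0$, and apply Theorem 1. □

**Proof of Theorem 3(a)** The set $\Theta(S,k)$ contains a subspace of dimension $L+k$, so $\nu\le d$. It is also a union of $N$ subspaces, each of codimension at least $d$. Given a prior, let $U$ label one of these subspaces that contains $\theta$. Then $J(f_r^U)\ge d/r$, and (9) gives

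$$(t-1)J(f_1)\ge d\log t-2\log N.$$

For the last inequality of the statement, take $t=eN^{2/d}$. □

**Proof of Theorem 3(b)** Put $\delta=d/n$. If $\delta\ge\delta_0$, then $N^{2/d}\le4^{1/\delta_0}$, and $\nu\le d$ suffices. So assume that $\delta<\delta_0$, where $\delta_0$ is small and depends only on $\alpha$. Since $d\ge n^{2/3}$, both $n$ and $d$ are then large. Constants $C$ depend only on $\alpha$.

Let $n_1=L+k$ and $N_1=\binom{n_1}k$. We have

$$N_1\ge2^{\alpha n},\qquad\frac N{N_1}=\prod_{j=1}^d\frac{L+k+j}{L+j}\le\alpha^{-d}.$$

It is therefore enough to find $S$ with $\nu(S,k)\le CdN_1^{-2/d}$. We first find many well-separated sparse solutions of one linear system. We then show that their noisy random projection onto $\mathbb R^d$ has little Fisher information, and embed that projection in a design.

*Step 1: separated sparse solutions.* Let $A\in\mathbb R^{k\times n_1}$ and $a\in\mathbb R^k$ have independent standard normal entries. For each $k$-subset $T$, let $\xi_T$ be the solution of $A\xi=a/\sqrt k$ that is supported on $T$. Its law is rotation invariant in $\mathbb R^T$, and $k\|\xi_T\|^2$ is distributed as a ratio of independent $\chi_k^2$ and $\chi_1^2$ variables. Call $T$ good if $1\le\|\xi_T\|\le2$. This has probability at least an absolute constant $c_0>0$.

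For a uniform unit vector in $\mathbb R^k$, any $j$ given coordinates have norm at most $r<1$ with probability at most $(er^2k/j)^{j/2}$ (Dasgupta and Gupta 2003, Lemma 2.2). Also, $\xi_T-\xi_{T'}$ agrees with $\xi_T$ on $T\setminus T'$. For independent uniform $T$ and $T'$,

$$\Pr(|T\setminus T'|=j)=\binom kj\binom Lj\Big/N_1\le(en/j)^{2j}/N_1,\qquad j\ge1.$$

Using $(ex/j)^j\le e^x$, we obtain

$$\Pr(T\text{ good},\ \|\xi_T-\xi_{T'}\|\le r)\le\frac1{N_1}\Big\{1+\sum_{j=1}^k\Big(\frac{enr^{2/5}}j\Big)^{5j/2}\Big\}\le\frac{n+1}{N_1}\exp\Big(\frac52nr^{2/5}\Big).$$

Take $r_1=\delta^{5/2}$ and $r_0=(\alpha\log2/10)^{5/2}$. With probability at least $c_0/2$, at least a fraction $c_0/2$ of the sets are good. By Markov's inequality, we can therefore fix $(A,a)$ so that two independent, uniformly chosen good sets satisfy

$$\Pr(\|\xi_T-\xi_{T'}\|\le r_1)\le e^{3d}/N_1,\qquad\Pr(\|\xi_T-\xi_{T'}\|\le r_0)\le N_1^{-1/2}. \tag{14}$$

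Let $K=e\sqrt{200\pi e}$ and $\ell=e^{-4}K^{-1}N_1^{1/d}$. Then $\ell\ge1$ and $\log\ell\le n/d\le\sqrt d$. Let $x=\ell\xi_T$, with $T$ uniform among the good sets. Let $B\in\mathbb R^{d\times n_1}$ have independent standard normal entries, and put $y=Bx+Z'$ with $Z'\sim N(0,I_d)$.

*Step 2: the posterior remains spread out.* We leave out one measurement, a device also used by Reeves and Pfister (2019). Fix $i$, put $m=d-1$, and let $x'$ be a second, conditionally independent draw from the posterior of $x$ given $(B_{-i},y_{-i})$. Let $g$ be the density of $y_{-i}$ given $B_{-i}$.

Given $x$ alone, $y_{-i}$ is centered Gaussian with covariance at most $5\ell^2I$. The ball of radius $10\ell\sqrt m$ has volume at most $(200\pi e\ell^2)^{m/2}$. Splitting according to this ball gives

$$\Pr\{g(y_{-i})\le(K\ell)^{-m}\}\le\Pr(\chi_m^2>20m)+e^{-m}\le2e^{-m}.$$

For fixed values of $x$ and $x'$,

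$$E\,\phi_1\{Z'_{-i}+B_{-i}(x-x')\}=\{2\pi(2+\|x-x'\|^2)\}^{-m/2}\le\min(1,\|x-x'\|^{-m}).$$

Bayes' formula and (14) now yield

$$\Pr(\|x-x'\|\le r_0\ell)\le2e^{-m}+(K\ell)^m\big\{e^{3d}/N_1+(r_1\ell)^{-m}N_1^{-1/2}\big\}.$$

The term containing $e^{3d}$ is at most $e^{-d}$, by the choice of $\ell$. The last term is at most $(K\delta^{-5/2})^d2^{-\alpha n/2}\le e^{-d}$ when $\delta_0$ is small. Hence

$$\Pr(\|x-x'\|\le r_0\ell)\le4e^{-m}\le\ell^{-7}. \tag{15}$$

*Step 3: the Fisher information is small.* Let $q$ be the density of $y_i$ given $(B,y_{-i})$. We bound $J(q)$ through higher derivatives; see Bobkov (2022) for inequalities of this kind. Put $q^*(z)=\sup_{|t|\le\ell}|q''(z+t)|$. Positivity and Taylor's formula give $|q'|\le q/t+tq^*/2$ for $0<t\le\ell$. Choosing $t=\min(\ell,\sqrt{q/q^*})$ gives $q'^2/q\le3(q/\ell^2+q^*)$. Since $q^*(z)\le|q''(z)|+\int_{z-\ell}^{z+\ell}|q'''|$,

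$$J(q)\le3\big(\ell^{-2}+\|q''\|_1+2\ell\|q'''\|_1\big). \tag{16}$$

Let $\chi$ be the characteristic function of $q$. Let $z$ and $z'$ be $B_ix$ and $B_ix'$ plus independent standard normal errors. The row $B_i$ is independent of $(x,x')$. Given $(x,x')$, the pair $(z,z')$ is therefore centered Gaussian with variances at most $5\ell^2$, and $z-z'$ has variance $v=2+\|x-x'\|^2\le18\ell^2$. It follows that

$$E|\chi(t)|^2=Ee^{-t^2v/2},\qquad E|\chi'(t)|^2=E\{zz'e^{\mathrm it(z-z')}\}\le5\ell^2E\{(1+t^2v)e^{-t^2v/2}\}.$$

By the Cauchy–Schwarz inequality, Plancherel's theorem and (15), for $j=2,3$,

$$E\|q^{(j)}\|_1^2\le\pi\ell\,E\int(1+z^2/\ell^2)\,q^{(j)}(z)^2\,dz\le C\ell\,Ev^{-j-1/2}\le C\ell^{-2j}.$$

Thus (16) gives $EJ(q)\le C/\ell^2$. Summed over $i$, these terms equal the expected Fisher information of $y$ given $B$. We can therefore fix $B$ so that $Bx+Z'$ has Fisher information at most $Cd/\ell^2$.

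*Step 4: the design.* For $t>0$, let the columns of $S_t$ span

$$\{(v,-tBv):Av=0\}\subset\mathbb R^{n_1}\times\mathbb R^d,$$

a space of dimension $L$. Let $x_T(b)$ be the solution of $Ax=b$ that is supported on $T$. Put $b_0=\ell a/\sqrt k$, so that $x_T(b_0)=\ell\xi_T$, and fix $z_0$ with $Az_0=b_0$.

For $z\in\mathbb R^{n_1}$, set $o=x_T(b_0+tAz)/t$ and $v=z_0/t+z-o$. Then $Av=0$, so $\Theta(S_t,k)$ contains

$$(o,0)+(v,-tBv)=(z_0/t,-Bz_0)+\big(z,\ Bx_T(b_0+tAz)-tBz\big).$$

The first term on the right is a common translation. The second tends to $(z,\ell B\xi_T)$ as $t\downarrow0$.

Draw $T$ as in Step 1. Draw $z$ independently from a prior whose convolution with $\phi_1$ has Fisher information at most $d/\ell^2$. Such a prior exists because $\nu(\mathbb R^{n_1})=0$. The Fisher information of a finite Gaussian mixture is continuous in its centers. By (F1), $\nu(S_t,k)\le Cd/\ell^2$ for small $t$, as required. □

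**Proof of Corollary 1** We have $\log N=nH(\varepsilon)+o(n)$. In (a), $N^{2/d}\to e^{2H(\varepsilon)/\delta}$, and Theorems 1 and 3 give the claim.

In (b), $L/n\to1-\varepsilon$, so Theorem 3 gives $\inf_S\nu(S,k)=n^{1-2H(\varepsilon)/\gamma+o(1)}$. If $\gamma>2H(\varepsilon)$, Theorem 1 applies to every sequence of designs. If $\gamma<2H(\varepsilon)$, its finite-sample bound keeps the risk away from zero along some sequence of designs. As the parameter space for $\beta$ is bounded, this rules out uniform consistency. □

**Proof of Theorem 4(a)** Suppose that $\nu b_n^2\to\infty$. Take an estimator attaining the risk in Theorem 1, and select the coordinates with $|\hat\beta_j|>b_n/2$. By Markov's inequality, the error probability is $O\{1/(\nu b_n^2)\}$.

Conversely, draw $\theta$ from a prior with $J(f_1)\le2\nu$. The laws of $(X,Y)$ under $\beta=0$ and $\beta=(b_n,0,\dots,0)^T$ have Hellinger affinity $\mathcal A_1(b_n^2)$. By (10), this is at least $\exp(-\nu b_n^2/4)$. Consistent selection forces the affinity to zero, and hence $\nu b_n^2\to\infty$. □

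**Proof of Theorem 4(b)** Fix a prior on $(\rho,\beta,\theta)$ with $\theta$-marginal $\mu$. Given $X$, the vector $Y$ is Gaussian. The norm bounds and the formula for Gaussian relative entropy give a net of admissible pairs $(\rho,\beta)$, of size polynomial in $n$, with the following property. Every admissible pair can be rounded to a net point with the same support, at a cost of at most $1/n$ in total variation, uniformly in $\theta$.

For each net point, consider the law of $(X,Y)$ with $\theta\sim\mu$. Select the support of the net point with the largest likelihood.

Take two net points with different supports. After exchanging them if necessary, $|\beta_j|\ge b_n$ and $\beta'_j=0$ for some $j$. Given $X$, the vector $(I-\rho W)Y-\sum_{l\ne j}X_l\beta_l$ has density $f_1(\cdot-X_j\beta_j)$ under the first point. Under the second, it has a density $g$ that does not depend on $X_j$. Averaging over $X_j$ first shows that the Hellinger affinity of the two laws is

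$$E\int\sqrt g\,P_{\beta_j^2}\sqrt{f_1}\le\mathcal A_1(2b_n^2)^{1/2}\le\exp(-c\nu b_n^2).$$

Here $c>0$ depends only on $M$, by Lemma 2 and the monotonicity of $\mathcal A_1$.

Summing over pairs of net points, as in (11), bounds the Bayes error probability by $1/n+n^C\exp(-c\nu b_n^2)$. This tends to zero uniformly in the prior, and (F1) completes the proof. □
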